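\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\def\RR{\mathbb R}
\def\Ex{\mathbf E}
\def\Pb{\mathbf P}
\def\1{\mathbf 1}
\def\cE{\mathcal E}
\def\cK{\mathcal K}
\def\cL{\mathcal L}
\def\cN{\mathcal N}
\def\cT{\mathcal T}
\def\cV{\mathcal V}
\def\diag{\mathrm{diag}}
\def\negl{\mathrm{negl}}

\title{The Computational Price of a High Signal-to-Noise Ratio\\ in Sparse Heteroscedastic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dalalyan, Hebiri, Meziani and Salmon proposed to estimate a sparse signal and a varying noise level together by convex programming. Their risk bound deteriorates as the signal-to-noise ratio $L$ grows. We determine how much of this deterioration can be removed. Suppose that there are $s$ active covariates, at most $s$ parameters for the noise level, and a restricted eigenvalue constant $\kappa$. Up to logarithmic factors, exhaustive search estimates the mean and the inverse noise level with Euclidean error $\sqrt s$, and a convex program does so with error $L\sqrt s/\kappa$. Assuming the bipartite planted clique conjecture, we prove that no polynomial-time estimator improves on the second rate, when $L$ is at least polylogarithmic and $L/\kappa\le s^{1/10}$. This holds even if $\kappa=0.99$ and the noise level is constant on each of $s^\eta$ known cells and varies by a factor of at most four. Here $\eta>0$ is arbitrary. Unknown heteroscedasticity thus opens a polynomial gap between statistical and computational rates on well-conditioned designs.
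\end{abstract}

\section{Introduction}

In sparse linear regression with constant noise level, little is lost by not knowing that level. The square-root Lasso \cite{BCW,SZ12} satisfies essentially the same prediction bound as the Lasso tuned with the true variance, however strong the signal. It is natural to ask for such a guarantee when the noise level varies across observations.

Dalalyan, Hebiri, Meziani and Salmon \cite{DHMS} studied the model
\begin{equation}\label{model}
\diag(Y)R\alpha^*=X\phi^*+\xi,\qquad \xi\sim\cN(0,I_T),
\end{equation}
in which $X\in\RR^{T\times p}$ and $R\in\RR_+^{T\times q}$ are known and $\phi^*$ is sparse. The vector $r^*=R\alpha^*$ contains the inverse noise levels, $f^*=X\phi^*$ is the standardized mean, and $b^*=f^*/r^*$ is the mean of $Y$. The negative log-likelihood is jointly convex in $(\phi,\alpha)$, which led them to a second-order cone program, the ScHeDs. If $\phi^*$ has $s$ nonzero entries and $|f^*|_\infty\le L$, their Theorem~5.2 states a bound on $|\hat f-f^*|_2$ of order
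\begin{equation}\label{source}
(1+C_4)L^3\sqrt q+\frac{L^2\sqrt s}{\kappa}.
\end{equation}
Here $\kappa$ is a restricted eigenvalue constant, and $C_4$ depends on $R$ and on the true parameters. We have dropped logarithms and treated $|\hat r/r^*|_\infty$ as bounded. The powers of $L$ in (\ref{source}) could be due to the proof, to the estimator, or to the problem itself.

\paragraph{Our contributions and related work}
We show that the two factors $L$ in the second term have different origins. One is needed by every estimator. The other can be removed by exhaustive search but, under the bipartite planted clique conjecture, not in polynomial time. In the range of parameters given in Section~\ref{sec:risk}, the optimal errors are as follows, up to logarithmic factors.
\begin{center}
\begin{tabular}{lccc}
\toprule
& $|\hat b-b^*|_2$ & $|\hat r-r^*|_2$ & $|\hat f-f^*|_2$\\
\midrule
All estimators & $\sqrt s$ & $\sqrt s$ & $L\sqrt s$\\
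Polynomial-time estimators & $L\sqrt s/\kappa$ & $L\sqrt s/\kappa$ & $L^2\sqrt s/\kappa$\\
\bottomrule
\end{tabular}
\end{center}
The main result is the lower bound in the second row. It puts no restriction on the output of the estimator, which need not be sparse or belong to the model.

For constant noise level, the parameterization (\ref{model}) is that of \cite{SBG}. Sun and Zhang \cite{SZ10} observed that the resulting estimator of the noise level is biased, and they removed this defect by changing the convex criterion \cite{SZ12}. Our result excludes a similar remedy for (\ref{model}).

The closest computational lower bounds concern homoscedastic sparse regression. The dependence on $\kappa$ was studied for estimators with sparse output in \cite{ZWJ}, under a worst-case assumption, and in \cite{GVV}, under lattice assumptions. Lin, Mirrokni and Woodruff \cite{LMW} bound the support size needed in sparse least squares in terms of the restricted condition number. Estimators with unrestricted output are treated in \cite{BDT,KKMR}, assuming that sparse PCA with a negative spike is hard. In all these works the difficulty comes from the poor conditioning of the design. Our designs can be as well conditioned as $\kappa=0.99$, so that the Lasso would attain the rate $\sqrt s$ if $r^*$ were known.

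On the heteroscedastic side, \cite{KS} treats a sparse mean with log-linear variance, and \cite{BDNN} gives statistical lower bounds for a dense model. Compton and Schramm \cite{CS} prove a statistical query lower bound for dense regression in which each observation has its own unknown variance, possibly zero. Here the noise has few parameters and comparable levels, and the bound covers all polynomial-time algorithms. We know of no earlier computational lower bound for (\ref{model}).

Several tools in the proof are borrowed. The passage from planted graphs to spiked Gaussian matrices follows \cite{BR,MW,BBH}, and we use the hybrid argument of cryptography \cite{GM}. One step relies on the fact that a martingale can be localized by controlling its variance, a phenomenon studied in \cite{GPZ}. The upper bounds adapt the usual analysis of the Lasso \cite{BRT}.

\paragraph{Notation}
We write $|v|_0$ for the number of nonzero entries of $v$, and $|v|_1,|v|_2,|v|_\infty$ for the usual norms. Products $u\circ v$, ratios $u/v$ and squares of vectors are taken entrywise. The indicator vector of a set $S$ is $\1_S$, and $[n]=\{1,\dots,n\}$. The letter $C$ stands for absolute constants. Asymptotic statements refer to $s\to\infty$, and throughout
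\[
\ell=\lceil\log s\rceil .
\]
A quantity is \emph{negligible}, written $\negl$, if it decays faster than every power of $s$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability.

\section{Background and assumptions}

The framework of \cite{DHMS} allows groups of covariates. We take the groups to be singletons, since a lower bound for this case applies to the whole framework. For $L\ge1$ and $0<\kappa\le1$, let $\Theta(s,q,L,\kappa)$ be the set of instances $(X,R,\phi^*,\alpha^*)$ of (\ref{model}) that satisfy the following conditions.
\begin{description}
\item[Assumption (A1)] $|\phi^*|_0\le s$ and $|f^*|_\infty\le L$.
\item[Assumption (A2)] $R$ has at most $q$ columns and $r^*\in[1,4]^T$.
\item[Assumption (A3)] The columns of $X$ have unit norm, and $|X\delta|_2\ge\kappa|\delta_\cK|_2$ whenever $|\cK|\le s$ and $|\delta_{\cK^c}|_1\le3|\delta_\cK|_1$.
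\end{description}
Assumption GRE$(s,\kappa)$ of \cite{DHMS} is (A3) with $1$ in place of $3$, so our hard instances satisfy it too. We call $R$ \emph{blockwise} if its columns are the indicators of the cells of a partition of $[T]$. This is the first example of a noise model in \cite{DHMS}.

An estimator receives $(X,R,Y)$ and returns vectors $\hat b,\hat r,\hat f\in\RR^T$. It may be randomized and may depend on $(s,q,L,\kappa)$. We consider three losses, scaled so that their rates coincide:
\[
\cE_b=|\hat b-b^*|_2,\qquad \cE_r=|\hat r-r^*|_2,\qquad \cE_f=|\hat f-f^*|_2/L .
\]

Our hardness assumption is the bipartite planted clique conjecture of Brennan and Bresler \cite[Conjecture~2.3]{BB}. Under the null hypothesis, a bipartite graph with parts of sizes $N_1,N_2$ contains each edge independently with probability $1/2$. Under the alternative, all edges are then added between uniformly chosen subsets of the two parts, of sizes $K_1,K_2$.
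\begin{description}
\item[Assumption (BPC)] Along any sequence such that $N_1,N_2\to\infty$ are polynomially related, $K_1=o(\sqrt{N_1})$ and $K_2=o(\sqrt{N_2})$, no randomized polynomial-time test has both error probabilities tending to zero.
\end{description}
As is customary for reductions to Gaussian models, algorithms may compute with real numbers and sample uniform and Gaussian variables. Parameters that vary with $s$ are assumed computable in time polynomial in $s$.

\section{Definition of the procedures}

Up to a constant, the negative log-likelihood of (\ref{model}) is
\[
\cL(\phi,\alpha)=-\sum_{t=1}^T\log(R\alpha)_t+\frac12\big|\diag(Y)R\alpha-X\phi\big|_2^2 .
\]
Fix a tolerance $\varepsilon\in(0,1)$ and put $\Lambda=\log(eTp/\varepsilon)$ and $\lambda=4\sqrt\Lambda$.

\begin{definition}
Under the constraint $R\alpha\in[1,4]^T$, the \emph{exhaustive estimator} minimizes $\cL(\phi,\alpha)$ over $|\phi|_0\le s$, and the \emph{convex estimator} minimizes $\cL(\phi,\alpha)+\lambda|\phi|_1$. An additive error of $1$ in the objective is allowed. Both return $\hat f=X\hat\phi$, $\hat r=R\hat\alpha$ and $\hat b=\hat f/\hat r$.
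\end{definition}

The convex estimator is the penalized likelihood estimator from which the ScHeDs was derived, with a box constraint added. It runs in polynomial time and does not use $s$, $L$ or $\kappa$. We analyze it directly and do not rely on (\ref{source}), whose proof in \cite{DHMS} uses a saturation property of the constraints that is checked there only for $q=1$.

\section{Risk bounds}\label{sec:risk}

We begin with what can be achieved. The first theorem holds for every matrix $R$.

\begin{theorem}\label{th:upper}
On every instance in $\Theta(s,q,L,\kappa)$, with probability at least $1-\varepsilon$,
\begin{align*}
\max(\cE_b,\cE_r,\cE_f)&\le C\Lambda^{3/2}\big(\sqrt q+\sqrt s\big)&&\text{for the exhaustive estimator,}\\
\max(\cE_b,\cE_r,\cE_f)&\le C\Lambda^{3/2}\big(\sqrt q+L\sqrt s/\kappa\big)&&\text{for the convex estimator.}
\end{align*}
\end{theorem}

Thus a convex program reduces the first term of (\ref{source}) to $L\sqrt q$. For $q\le s$, the rate of the exhaustive estimator is optimal by the following simple bound.

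\begin{theorem}\label{th:minimax}
Let $s$ be large enough and $L\ge\ell$. For every estimator and each $\cE\in\{\cE_b,\cE_r,\cE_f\}$, there is an instance in $\Theta(s,1,L,1)$ with $T=p=s$ on which $\Pb(\cE>\sqrt s/20)\ge1/3$.
\end{theorem}

Our main result says that the distance between the two estimators cannot be closed efficiently.

\begin{theorem}\label{th:main}
Assume (BPC). For every $\eta\in(0,1/20]$ there is a constant $c$ with the following property. Let $L=L(s)$ and $\kappa=\kappa(s)$ satisfy
\begin{equation}\label{range}
L\ge\ell^{c},\qquad \kappa\le0.99,\qquad L/\kappa\le s^{1/10}.
\end{equation}
For every polynomial-time estimator, each $\cE\in\{\cE_b,\cE_r,\cE_f\}$ and all large $s$, there is an instance in $\Theta(s,s^\eta,L,\kappa)$ with blockwise $R$, with $p\le s^5$ and with
\[
\ell^{-c}\,\frac{L^2s}{\kappa^2}\le T\le\frac{L^2s}{\kappa^2},
\]
on which $\Pb(\cE>\sqrt T/40)\ge1/3$. In particular, $\cE>\ell^{-c}L\sqrt s/\kappa$ with probability at least $1/3$.
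\end{theorem}

The three theorems establish the table in the introduction, at confidence level $2/3$, under (\ref{range}) and for $s^\eta\le q\le s$ and $T,p\le s^5$. The proofs are in the supplement.

The result can also be read in terms of sample size. To make the normalized losses $\cE/\sqrt T$ small, exhaustive search needs about $s$ observations and the convex estimator about $L^2s/\kappa^2$. With a polylogarithmic factor fewer than the latter number, every polynomial-time estimator can be forced to make an error of constant order.

\section{Comments on the lower bound}

\paragraph{The mechanism}
A cell with little noise can imitate a noisier cell if its mean has a component that looks like noise. A truly random component costs one coefficient per observation. From planted bicliques we produce such a component on $n\gg s$ observations with only $s$ coefficients. Their norm is about $\sqrt{n/s}$ times that of the component, which by itself would violate (A3).

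To restore (A3), we add a few linear measurements of these coefficients to $f^*$ on a second block of half the size. There they have amplitude about $\kappa\sqrt{n/s}$. As long as this is smaller than $L$, a change of $r^*$ on the second block cancels them in the ratio $b^*=f^*/r^*$. The noise levels of the second block must now be hidden in turn, so we repeat the construction. After logarithmically many halvings, the block has fewer than $s$ observations and true randomness ends the recursion. This allows $n\approx L^2s/\kappa^2$.

\paragraph{Sharpness of (\ref{source})}
The cells in our construction can be subdivided into $q'\le s^\eta L^2/\kappa^2$ cells of equal size. The proof of Theorem~\ref{th:main} is unchanged if $R$ describes this finer partition. For equal cells, the constants of \cite{DHMS} satisfy $C_1\le L^2/q'$, $C_2\le1/q'$ and $C_3\ge1/(4q')$, so that $C_4=(\sqrt{C_2}+\sqrt{2C_1})/C_3\le10L\sqrt{q'}$. The first term of (\ref{source}) is then at most $Cs^{\eta-1/10}$ times the second. On these instances, no polynomial-time estimator improves the full expression (\ref{source}) by more than logarithmic factors.

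\paragraph{The role of the parameterization}
Some lower bound on $q$ is necessary. If the noise level is constant, then $b^*$ is itself sparse in $X$, and the Lasso estimates it at a rate free of $L$. The same holds under (A2) if sparsity is imposed on $b^*$ instead of $f^*$. The gap therefore comes from imposing sparsity on the standardized mean, the choice that makes the likelihood convex.

\section{Conclusion and outlook}

In the range (\ref{range}) and under (BPC), the term $L^2\sqrt s/\kappa$ of \cite{DHMS} is optimal among polynomial-time estimators, although it exceeds the minimax rate by a factor $L/\kappa$. We have not optimized the logarithms or the exponent $1/10$, and the polynomial-time rate for much larger $L$ remains open. Our designs are specially constructed, so the result does not exclude better guarantees for designs with independent Gaussian entries. It would also be of interest to obtain the gap for exactly orthogonal designs, or from the ordinary planted clique conjecture.

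\section{Supplement: proofs}

\subsection{Proof of Theorem~\ref{th:upper}}

For either estimator, set $\delta=\hat\phi-\phi^*$ and
\[
h=\frac{\hat r-r^*}{r^*},\qquad v=h\circ f^*-X\delta=\hat r\circ(b^*-\hat b),\qquad \Delta^2=|h|_2^2+|h\circ\xi+v|_2^2 .
\]
Then $Y\circ\hat r-\hat f=\xi+h\circ\xi+v$. Since $-1<h_t\le3$, we have $h_t-\log(1+h_t)\ge h_t^2/8$. Expanding the square in $\cL$ gives
\begin{equation}\label{basic}
\cL(\hat\phi,\hat\alpha)-\cL(\phi^*,\alpha^*)\ge\Delta^2/8+h^\top(\xi^2-\1)+\xi^\top v .
\end{equation}
The vectors $h$ and $h\circ f^*$ lie in the deterministic spaces $\cV_1=\{R\alpha/r^*\}$ and $\cV_2=f^*\circ\cV_1$, of dimension at most $q$. Let $P_1,P_2$ be the orthogonal projectors onto them. With probability at least $1-\varepsilon$,
\[
|\xi|_\infty\le C\sqrt\Lambda,\quad |P_1(\xi^2-\1)|_2\le C\Lambda\sqrt q,\quad |P_2\xi|_2\le C\sqrt{\Lambda q},\quad |X^\top(I-P_2)\xi|_\infty\le\lambda/2,
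\]
and the projection of $\xi$ onto the span of $\cV_2$ and any $2s$ columns of $X$ has norm at most $C\sqrt{\Lambda(q+s)}$. The second bound follows from Bernstein's inequality applied along an orthonormal basis of $\cV_1$. The others follow from Gaussian and $\chi^2$ tail bounds with a union bound.

On this event $|v|_2\le C\sqrt\Lambda\,\Delta$. Moreover $\cE_b\le|v|_2$, $\cE_r\le4|h|_2$ and $|X\delta|_2\le L|h|_2+|v|_2$, so that
\begin{equation}\label{losses}
\max(\cE_b,\cE_r,\cE_f)\le C\sqrt\Lambda\,\Delta .
\end{equation}

For the exhaustive estimator, $|\delta|_0\le2s$ and the left side of (\ref{basic}) is at most $1$. Hence $\Delta^2/8\le1+C\Lambda\sqrt{q+s}\,\Delta$, which proves the first claim.

For the convex estimator, write $\xi^\top v=(P_2\xi)^\top v-\xi^\top(I-P_2)X\delta$, and let $\cK$ be the support of $\phi^*$. The left side of (\ref{basic}) is at most $1+\lambda(|\delta_\cK|_1-|\delta_{\cK^c}|_1)$. Therefore
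\[
\Delta^2/8\le1+C\Lambda\sqrt q\,\Delta+\tfrac\lambda2\big(3|\delta_\cK|_1-|\delta_{\cK^c}|_1\big).
\]
If the last term is positive, then (A3) and (\ref{losses}) give $|\delta_\cK|_1\le\sqrt s\,|X\delta|_2/\kappa\le CL\sqrt{s\Lambda}\,\Delta/\kappa$. In either case $\Delta\le C\Lambda(\sqrt q+L\sqrt s/\kappa)$, and (\ref{losses}) concludes the proof.\qed

\subsection{Proof of Theorem~\ref{th:minimax}}\label{sec:test}

Both lower bounds use the same passage from estimation to testing. Let $\omega\in\{2,3\}$, and let $\cT_0$ be a known set of $n\to\infty$ observations. Suppose that on $\cT_0$ we have $r^*=\omega+o(1)$ uniformly, and that the average of $f^*$ is $(\omega+o(1))L/4$. Then, with probability $1-o(1)$:
\begin{itemize}
\item if $\cE_r\le\sqrt n/20$, the average of $\hat r$ on $\cT_0$ is within $1/20+o(1)$ of $\omega$;
\item if $\cE_f\le\sqrt n/20$, the average of $4\hat f/L$ on $\cT_0$ is within $1/5+o(1)$ of $\omega$;
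\item if $\cE_b\le\sqrt n/20$, then $|(Y-\hat b)_{\cT_0}|_2/\sqrt n$ is within $1/20+o(1)$ of $1/\omega$.
\end{itemize}
The last statement uses $Y-b^*=\xi/r^*$ and the law of large numbers. In each case a threshold test determines $\omega$.

Now take $X=I_s$, $R=\1$, $\alpha^*=\omega$ and $\phi^*=(\omega L/4)\1+u$, where $u\sim\cN(0,(\omega^2-1)I_s)$ is independent of $\xi$. With probability $1-o(1)$, this instance belongs to $\Theta(s,1,L,1)$ and satisfies the conditions above with $\cT_0=[s]$. If the theorem failed for arbitrarily large $s$, a test would recover each value of $\omega$ with probability at least $2/3-o(1)$. This is impossible, because $Y\sim\cN((L/4)\1,I_s)$ for both values.\qed

\subsection{Proof of Theorem~\ref{th:main}}

From now on (BPC) is in force and $s$ is large. A \emph{scheme} is a randomized polynomial-time procedure that maps an input to a public output $P$ and a secret output.

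\begin{definition}
A scheme is \emph{hiding} if there is a reference law, samplable in polynomial time and not depending on the input, with the following property. For every polynomial-time procedure that generates an input together with side information $W$, every polynomial-time test $D$ and every fixed integer $j$,
\[
\big|\Pb(D(W,P)=1)-\Pb(D(W,P')=1)\big|=O(\ell^{-j}),
\]
where $P'$ follows the reference law and is independent of $W$.
\end{definition}

A \emph{sketch with $n$ rows} is a matrix with $n$ rows and independent $\cN(0,1/n)$ entries. We need three lemmas, which are proved in the following subsections.

\begin{lemma}\label{lem:hybrid}
Consider a scheme with a fixed schedule of $\ell^{O(1)}$ steps, each of which may use everything generated earlier, public or secret. Suppose that each step either
\begin{itemize}
\item calls one of a fixed finite list of hiding schemes and publishes its public output, or
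\item publishes an item whose conditional law given the past is within $s^{-1/4}$, in total variation, of a prescribed law samplable in polynomial time.
\end{itemize}
Then the scheme is hiding. It remains so if its public output is replaced by a polynomial-time function of that output.
\end{lemma}

\begin{lemma}\label{lem:sketch}
Let $\Phi$ be a sketch with $n\ge s^{\Omega(1)}$ rows. Let $M$ be independent of $\Phi$ and have at most $s^5$ columns, each of norm at most $2$. Then w.o.p., for all $\delta$,
\[
\big|\,|\Phi M\delta|_2-|M\delta|_2\big|\le|M\delta|_2/\ell+\ell|\delta|_1/\sqrt n .
\]
\end{lemma}

\begin{lemma}\label{lem:gadget}
There are a constant $\beta=\beta(\eta)>0$ and integers $1\le m\le s^{\eta/2}$ such that the following holds for $s\le n\le s^{6/5}\ell^{-\beta}$. There is a hiding scheme with input $u\in\RR^n$, secret output a vector $\psi$, and public output three matrices $A,M,E$. They have the same number of columns, at most $s^{9/2}$; the matrix $A$ has $n$ rows and $E$ has $m$ rows. With probability $1-O(\ell^{-2})$, uniformly in $u$:
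\begin{enumerate}
\item[(i)] $|A\psi-u|_2+|M\psi|_2\le\negl\cdot|u|_2$ and $|\psi|_0\le s/\ell^2$;
\item[(ii)] $|E\psi|_\infty\le\ell^\beta\sqrt{n/(sm)}\;|u|_2$;
\item[(iii)] $|\delta|_2\le(|M\delta|_2^2+|E\delta|_2^2)^{1/2}+|\delta|_1/(\ell\sqrt s)$ for all $\delta$;
\item[(iv)] the columns of $M$ have norm $1+O(1/\ell)$, and those of $A$ and $E$ have norm at most $1/\ell$.
\end{enumerate}
\end{lemma}

\paragraph{The partition}
Put $c=2\beta+4$, $\tau=\kappa/0.99\le1$, $d=\lfloor s/(4m)\rfloor$ and
\[
H=\big\lfloor\log_2\big(L^2\kappa^{-2}\ell^{-2\beta-2}\big)\big\rfloor,\qquad n=2^{H+1}md .
\]
By (\ref{range}), we have $1\le H\le\ell/3$ and $\ell^4s\le\ell^{-c}L^2s/\kappa^2\le n\le s^{6/5}\ell^{-\beta}$.

For $0\le i\le H$, the block $\cT_i$ consists of $2m$ cells of size $d_i=2^{H-i}d$, so that $|\cT_i|=2^{-i}n$. We add one more cell $\cT_*$ of size $n$. This defines a blockwise $R$ with at most $s^\eta$ columns. Since $2n\le T\le3n$, the sample size lies in the stated range. All cell sizes are multiples of $d$.

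Let $\Pi_i$ be the projector on $\RR^{\cT_i}$ that subtracts the average of each cell. Let $U_i:\RR^m\to\RR^{\cT_i}$ be the isometry whose $j$th column equals $1/\sqrt{2d_i}$ on cell $j$, equals $-1/\sqrt{2d_i}$ on cell $m+j$, and vanishes elsewhere. The vector $\1$, the range of $U_i$ and the range of $\Pi_i$ are mutually orthogonal.

\paragraph{The random instance}
On input $\omega\in\{2,3\}$, carry out the following operations for $i=0,\dots,H$.
\begin{enumerate}
\item Put $\bar f_0=(\omega L/4)\1$. For $i\ge1$, put $\bar f_i=(L/2)\1+\tau U_iE_{i-1}\psi_{i-1}$, with entries truncated to $[3L/8,3L/4]$. This vector is constant on cells.
\item For each cell of $\cT_i$, draw $\pi$ uniformly in $[-1/\ell,1/\ell]$ and set $r^*=4\bar f_i/(L(1+\pi))$ on that cell. These values lie in $[1,4]$.
\item Draw $u_i\in\RR^{\cT_i}$ with independent $\cN(0,(r_t^*)^2-1)$ entries, and a standard Gaussian vector $\xi_i$. On $\cT_i$, set $\tilde f=\bar f_i+\Pi_iu_i$ and publish $\tilde Y_i=(\tilde f+\xi_i)/r^*$.
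\item If $i<H$, apply Lemma~\ref{lem:gadget} to $u_i$, padded with zeros to length $n$. Publish $(A_i,M_i,E_i)$, where only the first $|\cT_i|$ rows of $A_i$ are kept, and let $\psi_i$ be the secret output.
\end{enumerate}
Let the columns of $A_H$ be a fixed orthonormal basis of the range of $\Pi_H$, and put $\psi_H=A_H^\top u_H$. On $\cT_*$, set $r^*=1$ and $\tilde f=0$, and publish standard Gaussian responses. Finally, publish a sketch $\Phi$ with $n$ rows.

The design acts on vectors $\delta=(\gamma_0,\dots,\gamma_H,\delta_0,\dots,\delta_H)$, with scalar $\gamma_i$, by
\begin{align*}
(X\delta)_{\cT_i}&=\gamma_i\1/\sqrt{|\cT_i|}+\tau U_iE_{i-1}\delta_{i-1}+\Pi_iA_i\delta_i,\\
(X\delta)_{\cT_*}&=\Phi\,(M_0\delta_0,\dots,M_{H-1}\delta_{H-1}).
\end{align*}
The middle term is absent for $i=0$. The vector $\phi^*$ has $\delta_i=\psi_i$, and its intercepts are chosen to produce $\omega L/4$ on $\cT_0$ and $L/2$ on $\cT_1,\dots,\cT_H$. There are at most $s^5$ columns.

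\paragraph{The instance satisfies the assumptions}
With probability $1-o(1)$, properties (i)--(iv) hold in all $H$ calls, and $|u_i|_2\le4\sqrt{2md_i}$ and $|\Pi_iu_i|_\infty\le\ell$ for all $i$. We work on this event. Since $2d_{i+1}=d_i$ and $n/s\le2^{H-1}$, property (ii) gives
\[
|\tau U_{i+1}E_i\psi_i|_\infty\le4\sqrt2\,\tau\ell^\beta\sqrt{n/s}\le5L/\ell .
\]
Hence no truncation occurs. By (i), $|X\phi^*-\tilde f|_2=\negl$ w.o.p., and in particular $|X\phi^*|_\infty\le L$. Also $|\phi^*|_0\le Hs/\ell^2+s/2+H+1\le s$. This proves (A1), and (A2) holds by construction.

To check (A3), use orthogonality within each block:
\[
|X\delta|_2^2\ge|\gamma|_2^2+|\delta_H|_2^2+\tau^2\sum_{i<H}|E_i\delta_i|_2^2+\big|\Phi\,(M_i\delta_i)_{i<H}\big|_2^2 .
\]
On the other hand, (iii) and the triangle inequality give
\[
|\delta|_2\le\Big(|\gamma|_2^2+|\delta_H|_2^2+\sum_{i<H}|E_i\delta_i|_2^2+\sum_{i<H}|M_i\delta_i|_2^2\Big)^{1/2}+\frac{|\delta|_1}{\ell\sqrt s}.
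\]
Apply Lemma~\ref{lem:sketch} to the block diagonal matrix formed by the $M_i$, and recall that $n\ge\ell^4s$. W.o.p., for all $\delta$,
\begin{equation}\label{re}
|\delta|_2\le(1+o(1))\Big(\frac{|X\delta|_2}{\tau}+\frac{2|\delta|_1}{\ell\sqrt s}\Big).
\end{equation}
The same lemma and (iv) show that the columns of $X$ have norm $1+o(1)$, uniformly. We normalize them and rescale $\phi^*$ accordingly, which preserves (\ref{re}). A vector in the cone of (A3) satisfies $|\delta|_1\le4\sqrt s\,|\delta|_2$, and therefore $|X\delta|_2\ge(1-o(1))\tau|\delta|_2\ge\kappa|\delta|_2$.

Let $\mathcal G$ be the event that the instance lies in $\Theta(s,s^\eta,L,\kappa)$ and $|X\phi^*-\tilde f|_2\le1/s$. We have shown that $\Pb(\mathcal G)\to1$.

\paragraph{The data hide $\omega$}
Consider the publication of $\tilde Y_i$, conditionally on everything generated for the earlier blocks. Since $r^*$ is constant on cells,
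\[
\Pi_i\tilde Y_i=\Pi_i\big((u_i+\xi_i)/r^*\big).
\]
Given the variables $\pi$ and the cell averages $\bar\xi$ of $\xi_i$, this vector has law $\cN(0,\Pi_i)$. The average of $\tilde Y_i$ over a cell on which $\bar f_i$ takes the value $\bar f\ge1$ is
\[
\frac L4(1+\pi)\big(1+\bar\xi/\bar f\,\big).
\]
Multiplication by $1+z$ changes the uniform law of $1+\pi$ by at most $C\ell|z|$ in total variation, and $\Ex|\bar\xi|\le1/\sqrt d$. So the conditional law of $\tilde Y_i$ is within $Cm\ell/\sqrt d\le s^{-1/4}$ of a fixed law. Under that law the cell averages are independent copies of $L(1+\pi)/4$, and the centered part is an independent $\cN(0,\Pi_i)$ vector.

Every other published item is either the output of Lemma~\ref{lem:gadget} or independent of the past. The design $X$ is a polynomial-time function of the published items. By Lemma~\ref{lem:hybrid}, the scheme with input $\omega$ and public output $(X,\tilde Y)$ is hiding.

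\paragraph{Conclusion}
Suppose that, for infinitely many $s$, a polynomial-time estimator satisfies $\cE\le\sqrt T/40$ with probability at least $2/3$ on all instances described in the theorem. Note that $\sqrt T/40\le\sqrt n/20$.

The noise $\xi$ was used only to form $\tilde Y$, so it is independent of $(X,\phi^*,r^*,\tilde f)$. Condition on these variables. On $\mathcal G$, the law of $\tilde Y=(\tilde f+\xi)/r^*$ is within $1/s$ in total variation of the law of $Y$ in (\ref{model}). Furthermore, $\cT_0$ satisfies the conditions of Section~\ref{sec:test}. Running the estimator on $(X,R,\tilde Y)$ and applying the threshold test thus recovers each value of $\omega$ with probability at least $2/3-o(1)$. This contradicts the hiding property.\qed

\subsection{Proof of Lemma~\ref{lem:hybrid}}

The reference law is the product of the reference laws of the steps. In the $i$th hybrid experiment, the first $i$ steps are carried out and the remaining public items are drawn from their reference laws. The advantage of a test is the sum of the signed differences between its acceptance probabilities in consecutive hybrids. Hybrids $i-1$ and $i$ differ only in the $i$th public item, and neither uses the secret of step $i$ afterwards.

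A step of the second kind contributes at most $s^{-1/4}$. Now fix a scheme in the list and choose one of its calls uniformly at random. Simulate all earlier steps to generate the input of that call. Take as side information $W$, the index of the call and the earlier public items. A test that receives the next item can sample the later ones itself. The hiding property therefore bounds the average of the signed differences over these calls by $O(\ell^{-j})$, for every $j$. As there are $\ell^{O(1)}$ steps, the first claim follows. The second is immediate from the definition.\qed

\subsection{Proof of Lemma~\ref{lem:sketch}}

We use \cite[Theorem~1.4]{LMPV}. For a bounded set $\mathcal S$ with Gaussian width $w(\mathcal S)=\Ex\sup_{z\in\mathcal S}g^\top z$, where $g$ is standard Gaussian, it states that with probability at least $1-e^{-\ell^2}$,
\[
\sup_{z\in\mathcal S}\big|\,|\Phi z|_2-|z|_2\big|\le\frac C{\sqrt n}\Big(w(\mathcal S)+\ell\sup_{z\in\mathcal S}|z|_2\Big).
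\]
Take $\mathcal S=\{M\delta:|M\delta|_2/\ell+\ell|\delta|_1/\sqrt n\le1\}$. Its radius is at most $\ell$, and $w(\mathcal S)\le(\sqrt n/\ell)\,\Ex|M^\top g|_\infty\le C\sqrt{n/\ell}$. The right side is thus less than $1$, and the lemma follows by homogeneity.\qed

\subsection{Proof of Lemma~\ref{lem:gadget}}

The building block represents an arbitrary vector sparsely, in a dictionary that reveals nothing about it to efficient tests. It is proved in Section~\ref{sec:steer}.

\begin{lemma}\label{lem:steer}
Let $n\ge s^{\Omega(1)}$, $k\ge\ell^5$ and $\ell^5k^2\sqrt n\le s$. There is a hiding scheme with input $v\in\RR^n$, public output $Z\in\RR^{n\times\ell^5s^3}$ and secret output $(x,e)$ such that, with probability at least $1-\ell^{-2}$:
\begin{enumerate}
\item[(a)] $|Zx+e-v|_2\le\negl\cdot|v|_2$ and $|x|_2\le\ell^2\sqrt k\,|v|_2$;
\item[(b)] $|x|_0\le\ell^{10}k^2\sqrt n$ and $|e|_0\le\ell^{13}n/k$;
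\item[(c)] $|Z\delta|_2\le\ell^8(|\delta|_2+|\delta|_1/\sqrt n)$ for all $\delta$.
\end{enumerate}
\end{lemma}

We apply this lemma first to $u$, then to a sketch of the resulting vector $x$, and so on until the sketch has only $m$ entries. We then repeat columns to obtain (iii) and (iv).

\paragraph{Reducing the dimension}
Let $h$ be the least integer with $(2/3)^{h-1}<\eta/2$. Put $B=80h+88$, $\beta=hB$ and
\[
n_1=n,\quad n_2=s,\quad n_{j+1}=\lceil n_j^{2/3}\rceil\ \ (j\ge2),\qquad k_1=\ell^Bn/s,\quad k_j=\ell^B\ \ (j\ge2).
\]
Set $m=n_{h+1}$, so that $s^{\eta/3}\le m\le s^{\eta/2}$. Since $k_1\le s^{1/5}$, we have $k_1^2\sqrt{n_1}\le\ell^{-B/2}s$. Hence Lemma~\ref{lem:steer} applies with parameters $(2n_j,k_j)$ for each $j\le h$.

Start with $u_1=u$, and for $j=1,\dots,h$ proceed as follows. Draw a sketch $G_j\in\RR^{n_j\times2n_j}$, and compute $O_j\in\RR^{n_j\times2n_j}$ with orthonormal rows such that $G_jO_j^\top=0$. Apply Lemma~\ref{lem:steer} to $O_j^\top u_j$, obtaining $Z_j$ and $(x_j^*,e_j^*)$. Draw a sketch $F_j$ with $n_{j+1}$ rows and set $u_{j+1}=F_jx_j^*$. The matrices $G_j,Z_j,F_j$ are published. By Lemma~\ref{lem:hybrid}, this scheme is hiding.

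For an arbitrary vector $z=(x_1,e_1,\dots,x_h,e_h)$, write $w_j=Z_jx_j+e_j$ and define
\[
A'z=O_1w_1,\qquad E'z=F_hx_h,\qquad M'z=\big((G_jw_j)_{j\le h},\ (F_jx_j-O_{j+1}w_{j+1})_{j<h}\big).
\]
Let $z^*$ be the vector of secrets. We work on the event, of probability $1-O(\ell^{-2})$, that (a)--(c) hold in every call, together with the overwhelmingly likely events used below.

Since $F_j$ is independent of $x_j^*$, we have $|u_{j+1}|_2\le2|x_j^*|_2\le2\ell^2\sqrt{k_j}\,|u_j|_2$ and $|F_hx_h^*|_\infty\le\ell|x_h^*|_2/\sqrt m$. Together with (a), this gives
\begin{equation}\label{secret}
|A'z^*-u|_2+|M'z^*|_2\le\negl\cdot|u|_2,\qquad |E'z^*|_\infty\le\ell\,(2\ell^{2+B/2})^h\sqrt{\frac n{sm}}\;|u|_2 .
\end{equation}
Index the $2h$ components of $z$ by $g$. Give the component $x_j$ the weight $N_g=n_{j+1}$, and the component $e_j$ the weight $N_g=\min(n_j,s)$. All weights are at most $s$. By (b),
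\[
|x_1^*|_0\le2\ell^{10-B/2}s,\qquad |x_j^*|_0\le\ell^{O(1)}\sqrt{n_j}\ \ (j\ge2),\qquad |e_j^*|_0\le2\ell^{13-B}\min(n_j,s).
\]
Consequently
\begin{equation}\label{sparse}
|z_g^*|_0\le\ell^{-B/3}N_g\quad\text{for every }g .
\end{equation}

Next we show that, for all $z$ and with $K=\ell^{10h}$,
\begin{equation}\label{weak}
|z|_2\le K\Sigma,\qquad\text{where }\ \Sigma=|M'z|_2+|E'z|_2+\sum_g|z_g|_1/\sqrt{N_g}.
\end{equation}
We use Lemma~\ref{lem:sketch} with $M=I$, property (c), and the fact that each $G_j$ has operator norm at most $3$ w.o.p. They give
\begin{align*}
|x_j|_2&\le2|F_jx_j|_2+2\ell\Sigma,\\
|Z_jx_j|_2&\le\ell^8(|x_j|_2+\Sigma),\\
|e_j|_2&\le2|G_je_j|_2+2\ell\Sigma\le6|Z_jx_j|_2+(2\ell+2)\Sigma .
\end{align*}
Hence $|x_j|_2+|e_j|_2+|w_j|_2\le C\ell^9(|F_jx_j|_2+\Sigma)$. Since $|F_hx_h|_2\le\Sigma$ and $|F_{j-1}x_{j-1}|_2\le\Sigma+|w_j|_2$, downward induction on $j$ proves (\ref{weak}). Property (c) also shows that all columns of $A',M',E'$ have norm at most $\ell^9$.

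\paragraph{Repeating columns}
Replace each coordinate of the component $g$ by $D_g=\lceil\ell^{B/4}s/N_g\rceil$ copies. Let $V$ be the matrix that sums the copies of each coordinate and divides by $\sqrt{D_g}$, so that $VV^\top=I$. Define
\[
\psi=V^\top z^*,\qquad A=A'V,\qquad E=2KE'V,\qquad M=\begin{pmatrix}I-V^\top V\\2KM'V\end{pmatrix}.
\]
These matrices are functions of the published items and have at most $\ell^{O(1)}s^4$ columns.

By (\ref{sparse}), $|\psi|_0\le4h\ell^{-B/12}s\le s/\ell^2$. Since $V\psi=z^*$ and $(I-V^\top V)\psi=0$, the rest of (i) and (ii) follow from (\ref{secret}). Property (iv) holds because $\sqrt{D_g}\ge\ell^{B/8}=K\ell^{11}$ and the columns of $I-V^\top V$ have norm $\sqrt{1-1/D_g}$.

Finally, apply (\ref{weak}) to $z=V\delta$. Using $D_gN_g\ge\ell^{B/4}s$, we get
\[
|V\delta|_2\le\big(|2KM'V\delta|_2^2+|E\delta|_2^2\big)^{1/2}+\frac{|\delta|_1}{\ell\sqrt s}.
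\]
Combined with $|\delta|_2^2=|V\delta|_2^2+|(I-V^\top V)\delta|_2^2$, this yields (iii).\qed

\subsection{Proof of Lemma~\ref{lem:steer}}\label{sec:steer}

Put $s_0=\lceil\ell^4k^2\sqrt n\rceil\le s$ and $\mu=k/\sqrt{s_0}$. Let $S$ contain each element of $[s^3]$ independently with probability $s_0/s^3$. In the negligible event that $|S|\notin[s_0/2,2s_0]$, replace $S$ by $[s_0]$. Assumption (BPC) enters only through the next lemma, proved in Section~\ref{sec:spike}.

\begin{lemma}\label{lem:spike}
Let $S$, $g\sim\cN(0,I_n)$ and a standard Gaussian matrix $N\in\RR^{n\times s^3}$ be independent. The scheme with input $a\in[-1,1]^n$, public output $\mu(a\circ g)\1_S^\top+N$ and secret output $S$ is hiding.
\end{lemma}

We call this scheme repeatedly, choosing $a$ proportional to the part of $v$ that is not yet represented. Each coordinate of the residual then performs approximately a multiplicative random walk, which tends to zero unless it first becomes large.

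\paragraph{The scheme}
If $v=0$, use $a=0$ in every call and return $x=e=0$. Otherwise put
\[
J=\ell^5,\qquad\rho=1-\frac1{5\ell^3},\qquad\theta_j=\frac{\rho^jk|v|_2}{\sqrt n},\qquad w_0=v .
\]
Call a coordinate $t$ \emph{active at time $j$} if $|w_{i,t}|\le\theta_i$ for all $i\le j$. At step $j=1,\dots,J$, set $a_{j,t}=w_{j-1,t}/\theta_{j-1}$ if $t$ is active at time $j-1$, and $a_{j,t}=0$ otherwise. Call Lemma~\ref{lem:spike} to obtain $Z_j=\mu(a_j\circ g_j)\1_{S_j}^\top+N_j$, and put
\[
w_j=w_{j-1}-\frac{\theta_{j-1}}{\ell}\,\frac{Z_j\1_{S_j}}{\mu|S_j|}=w_{j-1}-\frac{\theta_{j-1}}\ell\,(a_j\circ g_j+\nu_j),\qquad\nu_j=\frac{N_j\1_{S_j}}{\mu|S_j|}.
\]
Given $S_j$ and the past, the entries of $\nu_j$ are centered Gaussian with variance at most $2/k^2$. The outputs are
\[
Z=\frac{(Z_1,\dots,Z_J)}{\sqrt{nk}},\qquad x=\Big(\frac{\sqrt{nk}\,\theta_{j-1}}{\ell\mu|S_j|}\,\1_{S_j}\Big)_{j\le J},
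\]
and the vector $e$ that equals $w_J$ on the coordinates inactive at time $J$ and vanishes elsewhere. The scheme is hiding by Lemma~\ref{lem:hybrid}.

We have $Zx=v-w_J$, so $|Zx+e-v|_2\le\sqrt n\,\theta_J\le k\exp(-\ell^2/5)|v|_2$. Each of the $J$ components of $x$ has squared norm at most $2k|v|_2^2/\ell^2$ and at most $2s_0$ nonzero entries. This proves (a) and the first part of (b).

\paragraph{Few coordinates become inactive}
Let $\gamma=1-1/\ell$. For $|z|\le1/2$, Taylor's formula gives $(1-z)^\gamma\le1-\gamma z-\frac29\gamma(1-\gamma)z^2$. If $z\sim\cN(0,\ell^{-2})$, the event $|z|>1/2$ contributes negligibly to the expectations, and hence
\begin{equation}\label{contract}
\Ex|1-z|^\gamma\le1-\tfrac29\gamma\ell^{-3}+\negl\le\rho\le\rho^\gamma .
\end{equation}
Let $W_{j,t}=|w_{j,t}/\theta_j|^\gamma$, stopped at the first time that $t$ is inactive. If $t$ is active at time $j-1$, subadditivity of $|\cdot|^\gamma$ gives
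\[
W_{j,t}\le\rho^{-\gamma}\,W_{j-1,t}\,|1-g_{j,t}/\ell|^\gamma+|\nu_{j,t}/(\rho\ell)|^\gamma .
\]
By (\ref{contract}) and Jensen's inequality, $\Ex W_{j,t}\le\Ex W_{j-1,t}+k^{-\gamma}$. Jensen's inequality also gives $\sum_tW_{0,t}\le nk^{-\gamma}$. As $k\le s$, we have $k^{-\gamma}\le3/k$. Thus $\sum_t\Ex W_{j,t}\le3(J+1)n/k$ for all $j\le J$.

An inactive coordinate has $W_{J,t}>1$, and $a_{j,t}^2\le W_{j-1,t}$ always holds. By Markov's inequality, with probability at least $1-4\ell^{-3}$,
\begin{equation}\label{energy}
|e|_0+\sum_{j\le J}|a_j|_2^2\le\ell^{13}n/k .
\end{equation}
This completes the proof of (b).

\paragraph{The bound on $Z$}
Write $\delta=(\delta_1,\dots,\delta_J)$. W.o.p.\ all entries of the $g_j$ are at most $\ell$ in absolute value. Since $\mu\sqrt{|S_j|}\le\sqrt2\,k$, the Cauchy--Schwarz inequality and (\ref{energy}) give
\[
\frac1{\sqrt{nk}}\Big|\sum_j\mu(a_j\circ g_j)\1_{S_j}^\top\delta_j\Big|_2\le\frac{\sqrt2\,k\ell}{\sqrt{nk}}\sum_j|a_j|_2|\delta_j|_2\le\sqrt2\,\ell^{15/2}|\delta|_2 .
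\]
The matrix $(N_1,\dots,N_J)/\sqrt n$ is a sketch. By Lemma~\ref{lem:sketch}, w.o.p.\ it maps every $\delta$ to a vector of norm at most $2|\delta|_2+\ell|\delta|_1/\sqrt n$. Adding the two bounds proves (c).\qed

\subsection{Proof of Lemma~\ref{lem:spike}}\label{sec:spike}

The reference law is that of a standard Gaussian matrix. Suppose that, for some integer $j$, an input generator and a test have advantage more than $\ell^{-j}$ for infinitely many $s$. Let $N'$ denote a fresh standard Gaussian matrix each time it appears. The map
\[
Z\mapsto\diag(a)Z+\diag\big(\sqrt{1-a^2}\big)N'
\]
preserves the reference law, and sends the public output for input $\1$ to that for input $a$. By running the generator ourselves, we obtain a test $D$ that distinguishes $\mu g\1_S^\top+N$ from $N$ with advantage more than $\ell^{-j}$.

Put $Q=\ell^{2j+1}$, and consider the bipartite planted clique problem with
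\[
N_1=n,\qquad K_1=\lceil\sqrt n/\ell\rceil,\qquad N_2=\ell Qs^3,\qquad K_2=\ell Qs_0 .
\]
These parameters are covered by (BPC), since $s_0\le s$. We convert the bipartite adjacency matrix into $Q$ inputs for $D$, in three steps.

First, keep $Q$ disjoint groups of $s^3$ columns. By \cite[Theorem~4]{DF}, drawing a fraction $1/\ell$ of the balls of a two-colour urn with or without replacement gives colour sequences within $4/\ell$ in total variation. Under the alternative, the planted subsets of the groups are therefore independent copies of $S$, up to a total error $o(1)$.

Second, let $\varphi$ be the standard Gaussian density. Replace each edge by an $\cN(1/\ell,1)$ variable, and each non-edge by a variable with density proportional to $(2\varphi(z)-\varphi(z-1/\ell))_+$. The latter can be sampled by rejection from $\varphi$, with negligible error in polynomial time. The function inside the positive part is nonnegative for $z\le\ell\log2$. So a fair bit is mapped to $\cN(0,1)$ up to a negligible error. Each group thus becomes a matrix $\Gamma$ that equals $N$ under the null and $\ell^{-1}\1_I\1_S^\top+N$ under the alternative, where $I$ is the set of planted rows.

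Third, independently for each group, draw a uniformly distributed orthogonal matrix $O$ and a variable $\chi\ge0$ with $\chi^2\sim\chi_n^2$. Replace $\Gamma$ by
\[
\zeta O\Gamma+\sqrt{1-\zeta^2}\,N',\qquad\zeta=\min\big(1,\ \mu\ell\chi/\sqrt{K_1}\big).
\]
We have $\mu^2\ell^2/K_1\le1/(\ell n)$, so w.o.p.\ the minimum equals its second argument. Given $I$, the vectors $g=\chi O\1_I/\sqrt{K_1}$ are standard Gaussian and independent across groups. The noise remains standard Gaussian conditionally on $(O,\chi)$.

Up to $o(1)$ in total variation, we now have $Q$ independent copies of $N$ under the null, and $Q$ independent copies of $\mu g\1_S^\top+N$ under the alternative. Run $D$ on them and on $Q$ fresh standard Gaussian matrices. Reject the null if the two acceptance frequencies differ by more than $\ell^{-j}/2$. By Hoeffding's inequality, both error probabilities tend to zero along the values of $s$ considered. This contradicts (BPC).\qed

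\end{document}
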